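# Sharp Limits on Inference for the Split Point When the Cross-over Function Has a Unique Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bharath, Pozdnyakov and Dey proved a central limit theorem for the empirical split point of a smooth distribution whose variance is finite and whose cross-over function has a unique zero. We determine what can be achieved when uniqueness is kept and the variance is unrestricted. We assume smoothness, a finite mean, a single zero at which the sign changes from positive to negative, and regularity bounds on a central range of quantiles. The local minimax mean squared error is then $V\log n/n$ to first order, with an explicit constant $V$. The empirical split point has exactly twice this risk, and Winsorizing one observation at each end attains it. The studentized split point is uniformly within $C/\log n$ of the normal law. No one-sided confidence bound that converges at the minimax rate has a worst-case coverage error of smaller order. All the lower bounds use only smooth distributions with finite variance.

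## 1. Introduction

In this article, we determine how accurately one can estimate, and set confidence bounds for, the point that splits a univariate population into two clusters. Hartigan (1978) defined this split point $p_0$ by maximizing the between-cluster sum of squares. Bharath, Pozdnyakov and Dey (2013), hereafter BPD, estimate it by a zero $p_n$ of their empirical cross-over function in a range $[a,b]\subset(0,1)$. They prove that $\sqrt n(p_n-p_0)$ is asymptotically normal and derive a plug-in confidence interval. They need two moments where Hartigan's analysis used four, and they assume that the population cross-over function $G$ has only one zero.

The last assumption looks like an identifiability condition. It is also a shape constraint on the tails, and it is strong enough to replace the second moment. We keep smoothness, a finite mean and the single sign change of $G$, and we impose quantitative bounds on $[a,b]$ only. Under these assumptions we obtain three results.

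1. Near any regular distribution, the minimax mean squared error is $V\log n/n$ to first order. The worst-case risk of $p_n$ is $2V\log n/n$, so it can be improved by a factor of two and no more (Theorem 2).
2. The studentized split point satisfies a uniform Berry–Esseen bound of order $1/\log n$, even if the variance is infinite (Theorem 1).
3. Every one-sided confidence bound that converges at the rate $\sqrt{\log n/n}$ has worst-case coverage error at least $c/\log n$. So does every $\sqrt n$-consistent bound when the variance is bounded by a sufficiently large constant (Theorem 3). Without a variance bound, the two-sided plug-in interval also has error of this order at the usual levels (Theorem 4).

The distributions in our lower bounds satisfy, after standardization, all the hypotheses of the central limit theorem of BPD. The bounds persist even if the quantile function is known on $[a,b]$.

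Limit theory for $k$-means usually assumes a finite variance, as in Pollard (1982) and in the extension of BPD to mixing sequences by Bharath (2013). Klochkov, Kroshnin and Zhivotovskiy (2021) give upper and lower bounds for the excess distortion under two moments. The closest work is by Blanchard, Jaffe and Zhivotovskiy (2025), who assume only a finite mean. They show that empirical $k$-means can be inconsistent for Pareto tails of index two, and that balance constraints restore forms of consistency. The range $[a,b]$ is a constraint of this kind. We know of no earlier limit law or minimax rate for the split point without a finite variance.

For the mean, Bahadur and Savage (1956) showed that uniformly valid inference is impossible when the tails are unrestricted. We use their idea of changing a tail that the sample is unlikely to reach; the difficulty here is to do so without creating a second zero of $G$. Hall and Jing (1995) give uniform coverage bounds under three or more moments. Normal approximation of Student's statistic without a variance was studied by Bentkus and Götze (1996) and by Giné, Götze and Mason (1997), and our upper bound uses the inequality of the former.

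Section 2 gives the assumptions and rewrites the criterion as a product. Section 3 proves the upper bounds, constructs the least favourable distributions and derives the lower bounds. It ends with an example showing that a unique maximizer of Hartigan's criterion is not enough. Section 4 discusses what remains open.

## 2. Clustering Criterion

### 2.1. Assumptions

Let $W,W_1,\dots,W_n$ be i.i.d. with distribution function $F$, quantile function $Q$ and $E|W|<\infty$. Put
$$Q_l(p)=\frac1p\int_0^pQ,\qquad Q_u(p)=\frac1{1-p}\int_p^1Q,\qquad G=Q_l+Q_u-2Q.$$
Hartigan's split function is $B=p(1-p)(Q_u-Q_l)^2$, and $B'=(Q_u-Q_l)G$. Consider the following conditions.

- **A1.** $F$ has a density $f$ and is strictly increasing where $0<F<1$.
- **A2.** $EW^2<\infty$.
- **A3.** $Q\in C^2(0,1)$.
- **A4.** For some $p_0=p_0(F)\in(0,1)$, we have $G>0$ on $(0,p_0)$ and $G<0$ on $(p_0,1)$.

Up to standardization, A1–A3 are the assumptions of BPD. Under them, A4 is equivalent to uniqueness of the zero of $G$; see the proof of their Theorem 2. *We do not assume A2 unless we say so.*

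Fix $0<a<b<1$. Let $\mathcal F_M$ be the class of laws satisfying A1, A3 and A4 for which $a+1/M\le p_0\le b-1/M$ and
$$1/M\le Q'(p)\le M,\qquad |Q''(p)|\le M,\qquad |G(p)|\ge |p-p_0|/M\qquad(a\le p\le b).\tag{2.1}$$
A law satisfying A1, A3 and A4 lies in some $\mathcal F_M$ whenever $a<p_0<b$, $G'(p_0)<0$ and $Q'>0$ on $[a,b]$.

For local statements, fix a reference law $F_*\in\mathcal F_M$ with split point $p_*$. Let $\mathcal N_\delta$ consist of the laws satisfying A1, A3, A4 and
$$\max_{j=0,1,2}\ \sup_{[a,b]}|Q^{(j)}-Q_*^{(j)}|\le\delta,\qquad |Q_l(a)-Q_{*l}(a)|\le\delta,\qquad |Q_u(b)-Q_{*u}(b)|\le\delta.$$
These conditions give $G-G_*=O(\delta)$ in $C^2[a,b]$, so $\mathcal N_\delta\subset\mathcal F_{2M}$ for small $\delta$. Let $\mathcal N_\delta^0$ consist of the members of $\mathcal N_\delta$ that satisfy A2 and have $Q=Q_*$ on $[a,b]$.

### 2.2. Empirical Split Point and Its Standard Error

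The empirical cross-over function takes the values
$$g_k=\frac1k\sum_{j\le k}W_{(j)}+\frac1{n-k}\sum_{j>k}W_{(j)}-W_{(k)}-W_{(k+1)}.$$
Following BPD, set $p_n=0$ if $g_k<0$ for all $na<k<nb+1$, and $p_n=1$ if all these values are positive. Otherwise $p_n=k/n$, where $k$ is the largest integer in $(na,nb)$ with $g_kg_{k+1}\le0$. The *Winsorized split point* $\tilde p_n$ is the same statistic computed after replacing $W_{(1)}$ by $W_{(2)}$ and $W_{(n)}$ by $W_{(n-1)}$.

Write $q_0=1-p_0$ and
$$\gamma=-G'(p_0)=2Q'(p_0)-\frac{Q(p_0)-Q_l(p_0)}{p_0}-\frac{Q_u(p_0)-Q(p_0)}{q_0}.\tag{2.2}$$
The limiting variance in Theorem 3 of BPD equals $p_0q_0+\gamma^{-2}(v_l/p_0+v_u/q_0)$, where $v_l$ and $v_u$ are the variances within the two clusters.

To estimate it, let $k=np_n$. Let $\hat Q_l,\hat v_l$ be the mean and variance of the $k$ smallest observations, and $\hat Q_u,\hat v_u$ those of the rest. All sample variances use the number of terms as divisor. Let $\hat f$ be a Gaussian kernel density estimate whose bandwidth, possibly data dependent, lies in $[n^{-1/3},n^{-1/6}]$. Define $\hat\gamma$ by substituting $p_n$, $W_{(k)}$, $\hat Q_l$, $\hat Q_u$ and $1/\hat f(W_{(k)})$ for the corresponding terms of (2.2). Then set
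$$\hat\sigma_n^2=p_n(1-p_n)+\frac1{\hat\gamma^2}\Big(\frac{\hat v_l}{p_n}+\frac{\hat v_u}{1-p_n}\Big),\qquad t_n=\frac{\sqrt n\,(p_n-p_0)}{\hat\sigma_n},$$
with $\hat\sigma_n=1$ when the formula is undefined. The plug-in interval is $p_n\pm z\hat\sigma_n/\sqrt n$.

### 2.3. A Product Form of the Criterion

Define
$$L(x)=E(x-W)_+,\qquad R(x)=E(W-x)_+,\qquad H=LR.$$
Then $L'=F$ and $R'=F-1$. At $x=Q(p)$ we have $L=p(Q-Q_l)$ and $R=(1-p)(Q_u-Q)$. Therefore
$$H'(Q(p))=p(1-p)G(p).\tag{2.3}$$
Also $H=0$ off the support. So under A4, $H$ is nondecreasing to the left of $Q(p_0)$ and nonincreasing to the right. The minimax constant will be $V=V(F_*)$, where
$$V(F)=\frac1{\gamma^2}\Big\{\frac{H(Q(a))}{p_0^2}+\frac{H(Q(b))}{q_0^2}\Big\}.\tag{2.4}$$

We can also construct a law from $H$. If $EW=0$, then $L-R=x$, and so $u=L+R=\sqrt{x^2+4H}$. Differentiating twice gives
$$f=\frac{u''}2=\frac{2H-2xH'+x^2H''+4HH''-2H'^2}{(x^2+4H)^{3/2}}.\tag{2.5}$$
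Conversely, let $H$ be positive, bounded and $C^3$, with $u''>0$. Since $u-|x|\to0$ at infinity, (2.5) defines a positive $C^1$ probability density. It has $L=(u+x)/2$ and $R=(u-x)/2$, so its mean is zero and $LR=H$.

The condition $u''>0$ holds wherever $H$ is log-convex. Indeed, $H''\ge H'^2/H$ makes the numerator of (2.5) at least $H+(H-xH')^2/H$.

**Remark 1.** A constant $H$ gives a rescaled Student law with two degrees of freedom. This is Hartigan's distribution with $G\equiv0$, and also Koenker's (1992) distribution whose quantiles and expectiles coincide. Our least favourable laws have tails that stay just on the permitted side of it.

## 3. Main Results

Throughout, $n$ is sufficiently large and $\epsilon_n=\sqrt{\log n/n}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 3.1. Upper Bounds Without a Second Moment

In this subsection $F\in\mathcal F_M$, and all constants depend only on $a$, $b$ and $M$. By translation invariance we take $Q(p_0)=0$. Put
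$$\xi(y)=\frac1\gamma\Big\{\frac{y_+}{q_0}-\frac{y_-}{p_0}+2Q'(p_0)(\mathbb I_{y\le0}-p_0)\Big\},$$
so that $E\xi(W)=G(p_0)/\gamma=0$. For $x>0$, let
$$[y]_x=\max\{-x,\min(y,x)\},\qquad v(x)=\operatorname{Var}\xi([W]_x),\qquad J(x)=H(x)+H(-x).$$
The first lemma records what A4 implies about the tails.

**Lemma 1.** *We have $E|W|\le C$, and $J$ is nonincreasing and bounded by $C$. For $x\ge1$,*
$$E(|W|-x)_+\le CJ(x)/x,\qquad P(|W|>2x)\le CJ(x)/x^2,\tag{3.1}$$
$$v(x)=\frac2{\gamma^2}\int_1^x\Big\{\frac{H(-s)}{p_0^2}+\frac{H(s)}{q_0^2}\Big\}\frac{ds}s+O(1),\tag{3.2}$$
$$v(x)\ge c\Big(1+\int_1^xJ(s)\frac{ds}s\Big).\tag{3.3}$$

*Proof.* Let $d=Q_u(p_0)=-Q_l(p_0)=E|W|$. By (2.1) and (2.2),
$$1/M\le\gamma=2Q'(p_0)-d/(p_0q_0)\le2M.$$
Hence $d\le M/2$ and $H(0)=p_0q_0d^2\le C$. The claims about $J$ follow from (2.3).

For $x>0$ we have $L(x)\ge p_0x$, so $R(x)\le CH(x)/x$. Likewise $L(-x)\le CH(-x)/x$. This proves the first part of (3.1), and Markov's inequality gives the second.

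Since $|L(s)-s|\le d$ for $s>0$, we have $R(s)=H(s)/s+O(s^{-2})$. Integration by parts gives
$$E\min(W_+,x)^2=2\int_0^xR(s)\,ds-2xR(x)=2\int_1^xH(s)\frac{ds}s+O(1),$$
and similarly for $W_-$. All other terms of $v(x)$ involve at most first moments, which proves (3.2). Finally, $f\ge1/M$ on $[0,M^{-2}]$, where $\xi$ has slope at least $c$. So $v(x)\ge c$, and together with (3.2) this gives (3.3). ∎

Next we linearize both estimators. Let $Y_1,\dots,Y_n$ be either the original or the Winsorized sample, and let $\hat p$ be $p_n$ or $\tilde p_n$ accordingly. Let $\hat L,\hat R$ be the functions $L,R$ of the empirical law of the $Y_i$. Put
$$\bar\xi=\frac1n\sum_i\xi(Y_i),\qquad D=|\hat L(0)-L(0)|+|\hat R(0)-R(0)|,\qquad r=D+\epsilon_n.$$

**Lemma 2.** *There is an event $E_n$ with $P(E_n^c)\le n^{-2}$ on which*
$$|\hat p-p_0|\le Cr,\qquad |\hat p-p_0-\bar\xi|\le Cr^{3/2}.$$

*Proof.* Let $\hat F$ be the empirical distribution function of the $W_i$. Apply Bernstein's inequality to all intervals with end points among the quantiles of order $j/n$. This gives an event $E_n$ of the required probability on which, for all $-\infty\le x<y$,
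$$|\hat F(y)-\hat F(x)-F(y)+F(x)|\le C\big\{\epsilon_n\sqrt{F(y)-F(x)}+\epsilon_n^2\big\}.\tag{3.4}$$
We work on $E_n$. There $|\bar\xi|\le Cr$, so we may assume that $r$ is below any fixed small constant.

For $na<k<nb+1$, put $p=k/n$ and $x=(W_{(k)}+W_{(k+1)})/2$. Then $\hat F(x)=p$ and $F(x)=p+O(\epsilon_n)$, and $|x|\le C$ because $E|W|\le C$. Winsorizing does not change $\hat F$ between $0$ and $x$. Thus
$$g_k=\frac{\hat R(x)}{1-p}-\frac{\hat L(x)}p,\qquad \hat L(x)=\hat L(0)+\int_0^x\hat F,\qquad \hat R(x)=\hat R(0)-\int_0^x(1-\hat F).\tag{3.5}$$
It follows that $g_k=R(x)/(1-p)-L(x)/p+O(r)$. The main term is decreasing and Lipschitz in $x$, and equals $G(p)$ at $x=Q(p)$.

If $p\le p_0$, then $x\le Q(p)+C\epsilon_n$, so $g_k\ge(p_0-p)/M-Cr$. If $p\ge p_0$, the same argument at $\min(p,b)$ gives $g_k\le-(p-p_0)/M+Cr$. Hence a sign change occurs, and every sign change is within $Cr$ of $p_0$.

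Now suppose $p-p_0=O(r)$. Then $x=O(r)$, and (3.4) and Taylor's formula give
$$x=Q'(p_0)\{p-\hat F(0)\}+O(r^{3/2}).$$
Between $0$ and $x$ we have $\hat F=p+O(r)$. Therefore (3.5) and (2.2) give
$$g_k=\frac{\hat R(0)}{1-p}-\frac{\hat L(0)}p-2x+O(r^2)=\gamma\{\bar\xi-(p-p_0)\}+O(r^{3/2}).$$
Apply this at $k=n\hat p$ and at $k+1$, and use $g_kg_{k+1}\le0$ and $1/n\le r^{3/2}$. ∎

Write $D[x]$ and $\bar\xi[x]$ for $D$ and $\bar\xi$ computed from the truncated sample $[W_i]_x$. Let $\sqrt n\le x\le n$. By (3.1), truncation changes $EW_\pm$ by $O(1/x)$, and the truncated second and third absolute moments are $O(\log n)$ and $O(x)$. With Rosenthal's inequality this gives
$$ED[x]^2\le C\epsilon_n^2,\qquad ED[x]^3\le C(\epsilon_n^3+x/n^2)\le C/n.\tag{3.6}$$
We now compare $t_n$ with an ordinary Student statistic.

**Lemma 3.** *Let $\bar\xi$ and $S^2$ be the sample mean and variance of the $\xi(W_i)$. Outside an event of probability $O(n^{-1/6})$,*
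$$\hat\sigma_n/S=1+O(n^{-1/7}),\qquad \sqrt n(p_n-p_0)/S=\sqrt n\,\bar\xi/S+O(n^{-1/10}).\tag{3.7}$$

*Proof.* By (3.1), $D=D[n]$ with probability $1-O(1/n)$. By (3.6) and Chebyshev's inequality, we may therefore assume that $E_n$ holds and $r\le n^{-2/5}$.

Divide the sample at $0$. The lower group has proportion $p_0+O(r)$, and the group means are $-d+O(r)$ and $d+O(r)$. Let $v_-$ and $v_+$ be the group variances. Splitting $S^2$ into its between-group and within-group parts, and using (2.2), we get
$$S^2=\{1+O(r)\}\big\{p_0q_0+\gamma^{-2}(v_-/p_0+v_+/q_0)\big\}.$$
In particular $S\ge c$, so Lemma 2 gives the second part of (3.7).

The division at $W_{(np_n)}$ reassigns $O(nr)$ observations, each of size $O(r)$. It changes the group means by $O(r)$ and the group variances by $O(r)(1+v_\pm)$.

It remains to treat $\hat\gamma$. Let $h$ be the bandwidth. Integration by parts and (3.4) show that $\hat f$ is uniformly within $C\epsilon_n/h$ of the convolution of $f$ with the kernel. By (2.1), $f$ is Lipschitz on $[-M^{-2},M^{-2}]$. So at $W_{(np_n)}$ this convolution equals $f(0)+O(h+r)$. Thus $\hat\gamma=\gamma+O(n^{-1/7})$, and the first part of (3.7) follows. ∎

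The monotonicity of $H$ prevents the variance from concentrating at the scale of the largest observations. This yields a uniform rate.

**Theorem 1.** *There is a constant $C=C(a,b,M)$ such that*
$$\sup_{F\in\mathcal F_M}\ \sup_z|P(t_n\le z)-\Phi(z)|\le C/\log n.$$

*Proof.* Put $y=n^{1/4}$, $\ell=1+\int_1^yJ(s)\,ds/s$ and $\tau=\sqrt{n\ell}$. Since $J$ is bounded and nonincreasing,
$$1\le\ell\le C\log n,\qquad J(y)/\ell\le4/\log n.$$
Let $X_i=\xi([W_i]_\tau)$ and $\sigma^2=v(\tau)$. By (3.3), $\sigma^2\ge c\ell$. By (3.1),
$$nP(|W|>\tau)+\frac{\sqrt n\,|EX_1|}\sigma\le\frac{CJ(y)}\ell\le\frac C{\log n}.\tag{3.8}$$
Splitting $\int_0^\tau s^2P(|W|>s)\,ds$ at $2y$ gives $E|X_1|^3\le C\{y+J(y)\tau\}$. Hence
$$\beta:=\frac{E|X_1-EX_1|^3}{\sigma^3\sqrt n}\le C\Big\{n^{-1/4}+\frac{J(y)}\ell\Big\}\le\frac C{\log n}.$$

Let $\bar X$ and $S_X^2$ be the sample mean and variance of the $X_i$. Bentkus and Götze (1996) proved that, for any nondegenerate i.i.d. sample, the distribution function of $\sqrt n(\bar X-EX_1)/S_X$ is uniformly within an absolute constant times $\beta$ of $\Phi$. Moreover $|X_1-EX_1|\le C\tau\le C\sigma\sqrt n$, so $E(X_1-EX_1)^4\le Cn\beta\sigma^4$. Chebyshev's inequality then gives
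$$P(|S_X^2/\sigma^2-1|>\varepsilon)\le C\beta/\varepsilon^2,\qquad0<\varepsilon<1.\tag{3.9}$$
By (3.7)–(3.9), outside an event of probability $O(1/\log n)$,
$$t_n=\{1+O(n^{-1/7})\}\big\{\sqrt n(\bar X-EX_1)/S_X+O(1/\log n)\big\}.$$
The theorem follows because $(1+|z|)\Phi'(z)$ is bounded. ∎

The mean squared errors of the two estimators are governed by different truncation levels.

**Lemma 4.** *Uniformly over $\mathcal F_M$,*
$$\sqrt n\,\|p_n-p_0\|_2=\sqrt{v(n)}+O(1),\qquad \sqrt n\,\|\tilde p_n-p_0\|_2=\sqrt{v(\sqrt n)}+O(1).$$

*Proof.* For $\sqrt n\le x\le n$, (3.1) gives $\sqrt n\,\|\bar\xi[x]\|_2=\sqrt{v(x)}+O(1)$.

Let $A=E_n\cap\{\max_i|W_i|\le n\}$, so that $P(A^c)\le C/n$. Use Lemma 2 on $A$, and the bound $|\bar\xi[n]|\le C(1+D[n])$ off $A$. This gives
$$|p_n-p_0-\bar\xi[n]|\le C\big\{\mathbb I_{A^c}+(D[n]+\epsilon_n)^{3/2}\big\}.$$
By (3.6), the right side has $L^2$ norm $O(n^{-1/2})$. This proves the first claim.

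For the Winsorized sample, put $Z=\sum_i|Y_i-[W_i]_{\sqrt n}|$. Then
$$Z\le4\sqrt n+2\sum_{j=2}^{n-1}(|W_{(j)}|-\sqrt n)_+.$$
For $s\ge1$, the $j$th largest observation exceeds $s\sqrt n$ with probability at most $(C/s^2)^j/j!$. For $j\ge2$ it follows that
$$E\big(W_{(n+1-j)}/\sqrt n-1\big)_+^3\le3C^j/j!.$$
The same holds in the lower tail, so $\|Z\|_3\le C\sqrt n$ by Minkowski's inequality.

Now $D\le D[\sqrt n]+Z/n$, which gives $Er^3\le C/n$. Also $|\bar\xi-\bar\xi[\sqrt n]|\le C(Z+1)/n$. As above, Lemma 2 gives $|\tilde p_n-p_0-\bar\xi|\le C(\mathbb I_{E_n^c}+r^{3/2})$. Hence $\|\tilde p_n-p_0-\bar\xi[\sqrt n]\|_2=O(n^{-1/2})$. ∎

The second moment, although unnecessary for the confidence interval of BPD, is necessary for their rate.

**Corollary 1.** *For fixed $F\in\mathcal F_M$, the sequence $\sqrt n(p_n-p_0)$ is tight if and only if A2 holds.*

*Proof.* Under A2, $v$ is bounded and Lemma 4 applies. Otherwise $v(\tau)\to\infty$, so $\hat\sigma_n\to\infty$ in probability by (3.7)–(3.9). Theorem 1 then gives $\sqrt n|p_n-p_0|\to\infty$ in probability. ∎

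### 3.2. Least Favourable Distributions

We now translate so that $F_*$ has mean zero. Constants may depend on $F_*$ and on the fixed choices below.

Choose $x_-<Q_*(a)$ and $x_+>Q_*(b)$ so close to these quantiles that $F_*$ has a positive $C^1$ density on a neighbourhood of $[x_-,x_+]$. Put $h_\pm=H_*(x_\pm)$. Fix $\kappa_0\in(0,1)$ smaller than both numbers $|H_*'(x_\pm)|/h_\pm$. We use two settings of the parameters $w$ and $\kappa$:
$$\text{(I)}\quad w=1,\ \ \kappa=(\log n)^{-2};\qquad\qquad\text{(II)}\quad w=\kappa=(\log n)^{-1}.$$
Define
$$\omega(s)=(1-w)(1+s)^{-\kappa_0}+w(1+s)^{-\kappa},\qquad H_\pm(x)=h_\pm\,\omega(\pm(x-x_\pm)).$$
To keep track of A4 we use the ratio
$$\rho(p)=\frac{Q_u(p)-Q(p)}{Q(p)-Q_l(p)}=\frac{FR}{(1-F)L}\Big|_{x=Q(p)}.$$
The functions $G$ and $\rho-1$ have the same sign.

**Lemma 5.** *In either setting there is a law $F_0$, depending on $n$, with a positive $C^1$ density $f_0$ on $\mathbb R$ and the following properties.*

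*(i) Its functions $Q$, $Q_l$ and $Q_u$ agree with those of $F_*$ on $[a,b]$.*

*(ii) $\rho\ge1+c\kappa$ on $(0,a]$, and $1/\rho\ge1+c\kappa$ on $[b,1)$.*

*(iii) $H=H_\pm$ for $\pm(x-x_\pm)\ge1$, and the second moment is at most $C(1+w/\kappa)$.*

*(iv) For each fixed $\eta>0$, $f_0(x)=(2+o(1))\,h_\pm w\,|x|^{-3-\kappa}$ uniformly for $\pm x\ge n^\eta$.*

*Proof.* Join $H_-$, $H_*$ and $H_+$ at the points $x_\pm$. Let $u_-,u_*,u_+$ be the corresponding functions $\sqrt{x^2+4H}$. The functions $H_\pm$ are log-convex, so $u_\pm''>0$. Also $u_*''=2f_*>0$ near $[x_-,x_+]$.

We smooth the corner at $x_+$; the other is symmetric. By the choice of $\kappa_0$, we have $H_*'(x_+)<H_+'(x_+)<0$. So the joined function $u$ equals $\max(u_*,u_+)$ on a short interval around $x_+$, which we take to the right of $Q_*(b)$. On that interval replace it by
$$u=\tfrac12\{u_*+u_++\phi(u_*-u_+)\},$$
where $\phi$ is smooth and convex, with $\phi(s)=|s|$ for $|s|\ge\varepsilon$. For small $\varepsilon$, nothing changes near the ends of the interval.

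With $\theta=\{1+\phi'(u_*-u_+)\}/2\in[0,1]$, we have
$$u'=\theta u_*'+(1-\theta)u_+',\qquad u''\ge\theta u_*''+(1-\theta)u_+''>0.$$
Put $H=(u^2-x^2)/4$. Since $2H'=uu'-x$, we get $H'=\theta H_*'+(1-\theta)H_+'+O(\varepsilon)$. This is at most $-c\kappa$ once $\varepsilon$ is small compared with $\kappa$. Section 2.3 now supplies a law $F_0$, and (i) holds because $L$ and $R$ are unchanged on $[Q_*(a),Q_*(b)]$.

Since $-\omega'(s)/\omega(s)\ge\kappa/(1+s)$, we have $-H'/H\ge c\kappa/(1+|x|)$ for all $x\ge Q_*(b)$. On this half-line $L\ge c(1+|x|)$, so
$$1/\rho-1=(L/F)(-H'/H)\ge c\kappa.$$
The left side is symmetric, and (ii) follows.

For large $|x|$, (2.5) gives $f_0\le CH/|x|^3$, and integration proves (iii). For $|x|\ge n^\eta$, the first term of $\omega$ is negligible compared with the second, and $|xH'|+x^2H''=o(H)$. So (2.5) gives (iv). ∎

We next move the tail means without changing the centre. Fix $0<\eta<1/4$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[1/2-\eta,\infty)$. Put
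$$e(x)=\frac{d^2}{dx^2}\,\chi\Big(\frac{\log x}{\log n}\Big)\quad(x>0),\qquad e(x)=0\quad(x\le0).$$
This function is supported on $[n^\eta,n^{1/2-\eta}]$, and $\int e=0$ and $\int xe(x)\,dx=1$. For constants $\alpha_+>0$ and $\alpha_-\ge0$, define
$$\psi(x)=\frac{\alpha_+e(x)-\alpha_-e(-x)}{f_0(x)},\qquad f_\lambda=(1+\lambda\psi)f_0,\qquad|\lambda|\le\lambda_n=\frac{\log n}{\sqrt n}.$$
Let $\vartheta(\lambda)$ be the zero in $[a,b]$ of
$$G_*(p)+\lambda\Big(\frac{\alpha_-}p+\frac{\alpha_+}{1-p}\Big).\tag{3.10}$$
By (2.1) and the implicit function theorem, this zero is unique for small $\lambda$. The function $\vartheta$ is $C^1$, has positive derivative, and does not depend on $n$.

**Lemma 6.** *Fix $\delta>0$. For large $n$ and $|\lambda|\le\lambda_n$, the function $f_\lambda$ is the density of a law $F_\lambda\in\mathcal N_\delta^0$. This law has split point $\vartheta(\lambda)$ and satisfies Lemma 5(ii). The Fisher information of the family is $(1+o(1))I$ uniformly in $\lambda$, where*
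$$I=\int\psi^2f_0=\frac{1+o(1)}{2w\log n}\Big(\frac{\alpha_-^2}{h_-}+\frac{\alpha_+^2}{h_+}\Big)\int\chi'(s)^2n^{\kappa s}\,ds.\tag{3.11}$$

*Proof.* On its support,
$$e(x)=-\frac{\chi'(\log x/\log n)+O(1/\log n)}{x^2\log n}.$$
Lemma 5(iv) and the substitution $x=n^s$ give (3.11). They also give $\|\psi\|_\infty\le Cn^{1/2-\eta}$, so $\|\lambda\psi\|_\infty=o(\kappa)$. Hence $f_\lambda$ is a positive $C^1$ density with finite variance and the stated information.

Each of $F$, $1-F$, $L$ and $R$ is the integral of a nonnegative function against the density. Each therefore changes by a factor $1+o(\kappa)$, uniformly in $x$, and Lemma 5(ii) persists. On $[a,b]$ the quantile function is unchanged. The first moments of the two tails increase by $\lambda\alpha_\pm$, so the cross-over function there is (3.10). This proves A4 and the remaining claims. ∎

### 3.3. The Minimax Risk

We can now identify the best possible risk and the loss incurred by $p_n$.

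**Theorem 2.** *Let $F_*\in\mathcal F_M$, and let $V=V(F_*)$ be given by (2.4).*

*(i) For every $\delta>0$ and every sequence of estimators $T_n$,*
$$\liminf_{n\to\infty}\frac n{\log n}\sup_{F\in\mathcal N^0_\delta}E(T_n-p_0)^2\ge V.$$
*For $T_n=p_n$, the left side is at least $2V$.*

*(ii) Both bounds are attained:*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac n{\log n}\sup_{F\in\mathcal N_\delta}E(T_n-p_0)^2=\begin{cases}V,&T_n=\tilde p_n,\\2V,&T_n=p_n.\end{cases}$$

*Proof.* Use setting (I), with $\alpha_-=h_-/p_*$ and $\alpha_+=h_+/(1-p_*)$. Put
$$K=\frac{h_-}{p_*^2}+\frac{h_+}{(1-p_*)^2}.$$
Then $\vartheta'(0)=K/\gamma_*$ and $I=(1+o(1))K\int\chi'^2/(2\log n)$.

Let $I_\lambda$ be the Fisher information at $\lambda$. For a $C^1$ prior density $\varpi$ that vanishes at the ends of its interval, the van Trees inequality (Gill and Levit, 1995) states that
$$\int E_\lambda\{T_n-\vartheta(\lambda)\}^2\varpi(\lambda)\,d\lambda\ge\frac{(\int\vartheta'\varpi)^2}{n\int I_\lambda\varpi+\int\varpi'^2/\varpi}.$$
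Its regularity conditions hold because $f_\lambda$ is affine in $\lambda$ with bounded score. Take the squared-cosine prior on $[-\lambda_n,\lambda_n]$. Its information is $O(\lambda_n^{-2})=o(nI)$. So the lower limit in (i) is at least
$$\frac{2K}{\gamma_*^2\int\chi'^2}.$$
Taking $\eta$ small and $\chi$ nearly linear brings $\int\chi'^2$ arbitrarily close to $2$. Letting $x_-\uparrow Q_*(a)$ and $x_+\downarrow Q_*(b)$ gives $K/\gamma_*^2\to V$. This proves the first bound.

For the law $F_0$, we have $H(x)=(1+o(1))h_\pm$ uniformly for $C\le\pm x\le2n$. By (3.2), $v(n)=(2K/\gamma_*^2+o(1))\log n$. Lemma 4 gives the bound $2V$ for $p_n$.

For (ii), recall that $H\le H(Q(b))$ to the right of $Q(b)$, and $H\le H(Q(a))$ to the left of $Q(a)$. Thus (3.2) gives $v(x)\le2V(F)\log x+C$ on $\mathcal F_{2M}$. Also $V(F)\to V$ uniformly over $\mathcal N_\delta$ as $\delta\downarrow0$. Lemma 4 completes the proof. ∎

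**Remark 2.** The factor two comes from observations of size between $\sqrt n$ and $n$. They appear too rarely to carry information at first order. Yet they contribute as much to the risk of $p_n$ as all the smaller observations together.

### 3.4. Lower Bounds for the Coverage Error

In this subsection take $\alpha_-=0$ and $\alpha_+=1$, and put $s_n=\sqrt{w\log n/n}$. By (3.11), $nIs_n^2\le C$ in both settings.

We modify the laws $F_\lambda$ beyond the likely range of the sample. For a constant $N\ge1$, let $m=Nns_n$. Fix a smooth concave function $\varphi$ with $\varphi(x)=x$ for $x\le1$ and $\varphi'(x)=1/2$ for $x\ge2$. For $W\sim F_\lambda$, let $F_\lambda^\circ$ be the law of $m\varphi(W/m)$, and put
$$\Delta=E\{W-m\varphi(W/m)\}.$$
Since $\psi$ vanishes beyond $m$, the number $\Delta$ does not depend on $\lambda$. Write $P_\lambda$ and $P_\lambda^\circ$ for the laws of the corresponding samples.

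**Lemma 7.** *Fix $\delta$ and $N$. For large $n$ and $|\lambda|\le\lambda_n$, the law $F_\lambda^\circ$ belongs to $\mathcal N_\delta^0$ and has split point $\vartheta(\lambda-\Delta)$. Its variance is at most that of $F_\lambda$. With constants independent of $N$,*
$$\frac c{N\log n}\le\frac\Delta{s_n}\le\frac C{N\log n},\qquad \|P_\lambda-P_\lambda^\circ\|_{\rm TV}\le n\{1-F_0(m)\}\asymp\frac1{N^2\log n}.\tag{3.12}$$

*Proof.* We have $R(2m)/2\le\Delta\le R(m)/2$. Lemma 5(iv) gives $\Delta\asymp w/m$ and $1-F_0(m)\asymp w/m^2$. The transformation changes a sample only if some observation exceeds $m$, so (3.12) follows. The transformation is smooth, with slope in $[1/2,1]$. It therefore preserves A1–A3 and does not increase the variance.

It remains to check A4. For $p\le b$,
$$G_\lambda^\circ(p)=G_\lambda(p)-\Delta/(1-p).$$
On $[a,b]$ this is (3.10) at $\lambda-\Delta$. On $(0,a]$ it is positive, because $G_\lambda=(Q_u-Q)(1-1/\rho)\ge c\kappa$ there and $\Delta=o(\kappa)$. For $p\ge b$, bound the concave transformation by its tangent at $x=Q_\lambda(p)$. This gives $G_\lambda^\circ(p)\le\varphi'(x/m)G_\lambda(p)<0$. ∎

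In (3.12), the shift of the split point is proportional to $1/N$, while the chance of detecting it is proportional to $1/N^2$. This limits every method of calibration.

**Theorem 3.** *Let $F_*\in\mathcal F_M$ and $\delta>0$. Consider either of the following cases.*

*(I) $\mathcal G=\mathcal N_\delta^0$ and $s_n=\sqrt{\log n/n}$.*

*(II) $\mathcal G=\{F\in\mathcal N_\delta^0:\operatorname{Var}W\le M_2\}$ and $s_n=n^{-1/2}$, where $M_2$ is sufficiently large in terms of $F_*$, $a$ and $b$.*

*Let $T_n$ be any statistics such that, for some $A<\infty$,*
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal G}P(|T_n-p_0|\le As_n)>0.\tag{3.13}$$
*Then there is $c>0$ such that, for all large $n$,*
$$\sup_{F\in\mathcal G}P(p_0\le T_n)-\inf_{F\in\mathcal G}P(p_0\le T_n)\ge\frac c{\log n}.$$
*In particular, at any nominal level the worst-case coverage error is at least $c/(2\log n)$.*

*Proof.* Use the setting with the same label. Lemmas 5–7 show that $F_\lambda,F_\lambda^\circ\in\mathcal G$; in case (II) the variances are bounded because $w/\kappa=1$.

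Fix a small closed interval around $0$ on which $\vartheta'\ge c$. Project $T_n$ onto its image under $\vartheta$, and apply $\vartheta^{-1}$. The resulting statistic $\Lambda$ satisfies $\{\vartheta(\lambda)\le T_n\}=\{\lambda\le\Lambda\}$ for all $\lambda$ in the interior of the interval. After enlarging $A$, (3.13) gives $P_0(|\Lambda|\le As_n)\ge2c_0>0$.

For $|\lambda|\le(A+1)s_n$,
$$\log\frac{dP_\lambda}{dP_0}\ge-(A+1)s_n\Big|\sum_i\psi(W_i)\Big|-(A+1)^2s_n^2\sum_i\psi(W_i)^2.$$
The right side is bounded in $L^1(P_0)$, since $nIs_n^2\le C$. So for some $c_1>0$, with $P_0$-probability at least $1-c_0$, all these likelihood ratios exceed $c_1$. Since $\Delta\le s_n$, Fubini's theorem gives
$$\int_{|\lambda|\le(A+1)s_n}P_\lambda(\lambda-\Delta\le\Lambda<\lambda)\,d\lambda\ge c_0c_1\Delta.$$
Hence at some $\lambda$ the integrand is at least $c_2\Delta/s_n$, where $c_2$ does not depend on $N$. By (3.12), the coverage probabilities under $F_\lambda^\circ$ and $F_\lambda$ differ by
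$$P_\lambda^\circ(\lambda-\Delta\le\Lambda)-P_\lambda(\lambda\le\Lambda)\ge\frac{c_2\Delta}{s_n}-\|P_\lambda-P_\lambda^\circ\|_{\rm TV}\ge\Big(\frac cN-\frac C{N^2}\Big)\frac1{\log n}.$$
Choose $N$ large. ∎

A condition such as (3.13) is needed, because a bound that equals $0$ or $1$ at random has exact coverage. By Lemma 4 and (3.7)–(3.9), the bounds $p_n+z\hat\sigma_n/\sqrt n$ satisfy (3.13) in both cases when $\delta$ is small. So the rate in Theorem 1 is sharp on $\mathcal N_\delta$.

The errors at the two ends of an interval could conceivably cancel. For the plug-in interval they do not.

**Theorem 4.** *Let $F_*\in\mathcal F_M$, $\delta>0$ and $z>1$. There is $c>0$ such that, for all large $n$,*
$$\sup_{F\in\mathcal N_\delta^0}\big|P(|t_n|\le z)-\{2\Phi(z)-1\}\big|\ge c/\log n.$$

*Proof.* Use setting (I). The laws $F_0$ and $F_\Delta^\circ$ have the same $Q$ and $G$ on $[a,b]$. They therefore share the split point $p_*$ and the function $\xi$, which is now applied to $W-Q_*(p_*)$. Centre $t_n$ at $p_*$ and let $\mathcal A=\{|t_n|\le z\}$. It suffices to show that $P_0(\mathcal A)-P_\Delta^\circ(\mathcal A)\ge c/\log n$. We compare both terms with $P_0^\circ(\mathcal A)$.

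First, $\mathcal L=dP_\Delta^\circ/dP_0^\circ=\prod_i\{1+\Delta\psi(W_i)\}$, and $\Delta\sqrt{nI}=O(1/\log n)$. With $Z_n=\sum_i\psi(W_i)/\sqrt{nI}$,
$$E_0^\circ\big(\mathcal L-1-\Delta\sqrt{nI}\,Z_n\big)^2=(1+\Delta^2I)^n-1-n\Delta^2I=O((\log n)^{-4}).$$
By the proof of Theorem 1, $t_n=\sqrt n(\bar X-EX_1)/\sigma+o_p(1)$ under $P_0$. Moreover $\beta\to0$ and $\|\psi\|_\infty/\sqrt{nI}\to0$. By Lyapunov's theorem, every subsequential limit of $(Z_n,t_n)$ is centred Gaussian with unit variances. By (3.12), the same holds under $P_0^\circ$. Symmetry and $E_0^\circ Z_n^2=1$ give $E_0^\circ(Z_n\mathbb I_{\mathcal A})\to0$. Consequently
$$P_\Delta^\circ(\mathcal A)-P_0^\circ(\mathcal A)=o(1/\log n).\tag{3.14}$$

Second, (3.7) fails with probability $O(n^{-1/6})$ under $P_0$ and under $P_\Delta^\circ$. Since $E_\Delta^\circ\mathcal L^{-2}\le(1+2\Delta^2I)^n\le C$, the Cauchy–Schwarz inequality shows that it fails with probability $O(n^{-1/12})$ under $P_0^\circ$. These probabilities are all $o(1/\log n)$.

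Couple $P_0$ and $P_0^\circ$ by the map $x\mapsto m\varphi(x/m)$. The samples coincide if no observation exceeds $m$. Two or more exceed $m$ with probability $O((\log n)^{-2})$, and exactly one does with probability of order $1/\log n$.

Condition on the last event. By Lemma 5(iv), the large observation divided by $m$ converges in law to a variable $\zeta$ with $P(\zeta>s)=s^{-2}$ for $s\ge1$. The other observations are independent of it, and their joint law is within $o(1)$ in total variation of an unconditioned sample. By (3.2), $\sigma^2\sim K\log n/\gamma_*^2$. Hence (3.7)–(3.9) and the central limit theorem give the conditional limit
$$t_n\Rightarrow\frac{Z+\nu\zeta}{\sqrt{1+\nu^2\zeta^2}},\qquad\nu=\frac N{(1-p_*)\sqrt K},$$
under $P_0$, where $Z$ is standard normal and independent of $\zeta$. Under $P_0^\circ$, the variable $\zeta$ is replaced by $\varphi(\zeta)$.

The conditional probabilities of $\mathcal A$ therefore tend to $E\Gamma(\nu\zeta)$ and $E\Gamma(\nu\varphi(\zeta))$, where
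$$\Gamma(y)=\Phi\big(z\sqrt{1+y^2}-y\big)-\Phi\big(-z\sqrt{1+y^2}-y\big).$$
Because $z>1$, the function $\Gamma$ is strictly increasing on $[\nu,\infty)$ when $N$ is large. Also $1\le\varphi(\zeta)\le\zeta$, and the second inequality is strict for $\zeta>2$. So the first limit is the larger, and $P_0(\mathcal A)-P_0^\circ(\mathcal A)\ge c/\log n$. Together with (3.14), this proves the theorem. ∎

### 3.5. An Example: The Normal Law and a Rare Component

Let $F_*$ be standard normal and $[a,b]=[1/4,3/4]$. The normal hazard rate has slope below one, so $G_*'<0$, and A4 holds with $p_*=1/2$. Here
$$\gamma_*=2\sqrt{2\pi}-4\sqrt{2/\pi}\approx1.822,\qquad H_*(Q_*(a))=H_*(Q_*(b))\approx0.123.$$
Thus $V\approx0.296$. At the normal law itself, $p_n$ has asymptotic variance about $0.69/n$. In the sense of Theorem 2, its worst-case risk nearby is about $0.592\log n/n$, and the best possible is about $0.296\log n/n$.

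The normal law also shows that A4 cannot be weakened in Theorem 1 to Hartigan's condition that $B$ has a unique maximizer. Following the idea of Bahadur and Savage, take
$$F^{(n)}=(1-1/n)\,N(0,1)+(1/n)\,N(\sqrt n/2,1).$$
These laws have bounded variance. On compact subsets of $(0,1)$, their quantile functions converge to $Q_*$ in $C^2$, and
$$G^{(n)}(p)=G_*(p)+\frac1{2\sqrt n\,(1-p)}+O(1/n)$$
in $C^1$. So, for large $n$, any fixed compact interval with $1/2$ in its interior contains exactly one zero $p_0$. It satisfies $\sqrt n(p_0-1/2)\to1/\gamma_*$, and (2.1) holds with a fixed $M$.

This zero is the unique maximizer of $B$. To see this, use $L^{(n)}\le L_*\le x_++1$ and $(x+1)(y-x)_+\le(y+1)^2/4$ for $x\ge0$. These give $H^{(n)}\le H_*+1/16+o(1)$ uniformly on $[0,\infty)$. The same bound holds on $(-\infty,0)$, where $(1+|x|)L_*(x)$ is bounded. Since $H_*$ vanishes at infinity and $H_*(0)=1/(2\pi)>1/16$, the maximizers of $H^{(n)}$ stay in a compact set. By (2.3), the only one is $Q^{(n)}(p_0)$. Finally, $B$ attains its maximum at a zero of $G$, and $B=4H\circ Q$ at every such zero.

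With probability tending to $1/e$, the whole sample comes from the standard normal component. On that event, $t_n$ converges in law to $N(-\mu,1)$ for some $\mu>0$. So for large $z$,
$$\liminf_{n\to\infty}P(t_n\le-z)\ge e^{-1}\Phi(\mu-z)>\Phi(-z).$$
Under Hartigan's condition, therefore, the worst-case error does not even tend to zero.

## 4. Discussion

The uniqueness assumption of BPD makes the plug-in interval uniformly valid over $\mathcal F_M$, with no condition on the variance. The convergence is slow, however. By Theorem 3, no bootstrap or analytic correction can improve the order of the worst-case one-sided error while keeping the rate of estimation.

The two logarithms have different origins. The logarithm in the risk comes from laws whose variances are finite but not uniformly bounded; under a fixed variance bound, Lemma 4 gives a risk of order $1/n$. The logarithm in the coverage error survives a sufficiently large fixed bound.

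We have not determined the best constant in Theorem 1. For two-sided intervals, our lower bound covers only the plug-in interval, and other intervals may do better. Finally, the product identity (2.3) is special to two clusters on the line. We do not know whether uniqueness of the solution of the $k-1$ cross-over equations has the same consequences for $k>2$.
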